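\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\YY}{\mathcal Y}
\newcommand{\UU}{\mathcal U}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Prob}{Prob}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[A short proof of a relaxation theorem]{A short proof of a relaxation theorem for maximal monotone control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Admissible relaxation, maximal monotone map, Young measure, state-dependent control constraint, error bound}
\subjclass[2020]{Primary 49J45; Secondary 49J21, 34A60}

\begin{abstract}
Papageorgiou, R\u adulescu and Repov\v s showed that two relaxations of an optimal control problem in $\RR^N$, one by convexification and one by Young measures, are admissible and equivalent. The dynamics consist of a maximal monotone map and a locally Lipschitz term of linear growth which is linear in the control. The control sets are compact, uniformly bounded and Lipschitz in the state. We give a short proof of their theorems. It rests on one functional, a weighted integral of the distance to the control set. This functional is continuous on the space of all Young measures on a ball, and a nearest-point projection reduces its value at an ordinary control by at least one half. The cost need only be a Carath\'eodory function, integrably bounded on bounded sets.
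\end{abstract}

\maketitle

\section{Introduction}

Let $T=[0,b]$. The subject of this paper is the Lagrange problem
\begin{equation}\label{P}
\left\{
\begin{array}{l}
\displaystyle J(x,u)=\int_0^b L(t,x(t),u(t))\,dt\to\inf=m,\\[2mm]
-x'(t)\in A(x(t))+f(t,x(t))u(t)\ \text{ a.e. on } T,\quad x(0)=x_0,\\[1mm]
u(t)\in U(t,x(t))\ \text{ a.e. on } T.
\end{array}
\right.
\end{equation}
The map $A$ is maximal monotone in $\RR^N$ and may have a proper subset of $\RR^N$ as its domain. Neither the sets $U(t,x)\subseteq\RR^d$ nor the functions $L(t,x,\cdot)$ are assumed convex, so the infimum may fail to be attained. One therefore passes to a larger, relaxed problem. Following \cite{PRR}, we call the relaxation \emph{admissible} when
\begin{itemize}
\item[(a)] the original trajectories are among the relaxed ones;
\item[(b)] they are dense among the relaxed ones;
\item[(c)] the relaxed infimum is attained and equals $m$.
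\end{itemize}

Papageorgiou, R\u adulescu and Repov\v s \cite[Theorems 3.8 and 4.1]{PRR} established admissibility for two relaxations. One replaces $U$ by its convex hull and $L$ by its convex envelope on $U$. The other allows probability measures as control values. Their main assumptions are that $f$ is locally Lipschitz in $x$ with linear growth, that $U$ is compact-valued, bounded and Lipschitz in $x$, and that $L$ is locally Lipschitz in $(x,u)$. We reprove both results in full, as Theorems \ref{thY} and \ref{thC}. The hypotheses, listed in Section 2, are theirs, except that continuity of $L(t,\cdot,\cdot)$ replaces the Lipschitz condition on the cost.

The idea is to drop the constraint $u(t)\in U(t,x(t))$ and to record its violation in a single number. Every Young measure $\lambda$ on a fixed ball generates a state $x_\lambda$, and we put
\[
\Delta(\lambda)=\int_0^b\rho(t)\int\dist\bigl(v,U(t,x_\lambda(t))\bigr)\,\lambda(t)(dv)\,dt
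\]
with an explicit weight $\rho>0$. The admissible Young measures are the zeros of $\Delta$, and two facts about $\Delta$ do the work.
\begin{itemize}
\item $\Delta$ is continuous. So its zeros form a compact set, and \emph{any} ordinary controls that approximate a zero are almost admissible.
\item Projecting an ordinary control $u$ onto $U(\cdot,x_u(\cdot))$ at least halves $\Delta$. So an admissible control lies within distance $2\Delta(u)$ of $u$, in the $L^1$ norm with weight $\rho$.
\end{itemize}
Feasibility, existence of a relaxed optimum and density all follow from these facts. The convexified problem is then obtained by taking barycentres.

Since the approximating controls are free to violate the constraint, step functions suffice, and no theorem of Lyapunov type on the density of selections is needed. Nor is a closure theorem or a lower semicontinuity theorem. We also avoid the other main tools of \cite{PRR}: the Bressan--Colombo--Fryszkowski selection theorem, the Leray--Schauder alternative, Baras' compactness theorem, the results of Bourgain and Gutman on the weak norm, and the fibre product lemma. Beyond textbook analysis, we quote only the solvability of $-x'\in A(x)+g(t)$ and the measurable choice of minimizers.

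The ingredients are classical, and our contribution is the way they are combined. Correction by successive projections is due to Filippov \cite{Fil}, and approximation followed by correction is the pattern of the Filippov--Wa\.zewski theorem. Running the iteration on selections, in an exponentially weighted norm, is an idea of K\'annai and Tallos \cite{KT}; see also Cernea \cite{Cer}. The integrated distance is used as a measure of infeasibility for differential inclusions by Clarke \cite[Section 3.1]{Cla} and Ioffe \cite{Iof}. The facts on Young measures that we need are in Warga \cite[Chapter IV]{War} and Valadier \cite{Val}.

Apart from \cite{PRR}, the closest earlier work is that of Papageorgiou and Papalini \cite{PP}, who proved the equivalence and admissibility of four relaxations of finite-dimensional problems driven by maximal monotone maps. Related theorems are due to Tolstonogov \cite{Tol1,Tol2}, for evolution equations and subdifferential systems with state-dependent control sets, and to Sa\"{\i}di \cite{Sai} and Makhlouf, Azzam-Laouir and Castaing \cite{MAC}, for time-dependent maximal monotone operators.

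\section{Mathematical background and hypotheses}

Measurability on $T$ is in the sense of Lebesgue. A function on $T\times Z$, with $Z$ a metric space, is \emph{Carath\'eodory} if it is measurable in the first variable and continuous in the second. The \emph{weak norm} of an integrable function $g$ is $\|g\|_w=\max_{t\in T}|\int_0^tg\,ds|$.

The first quoted result is due to B\'enilan and Brezis.

\begin{theorem}[{\cite{BB}, \cite[Proposition 3.8]{Bre}}]\label{BB}
Let $A$ be maximal monotone in $\RR^N$ with domain $D(A)$, and let $x_0\in\overline{D(A)}$. For each $g\in L^1(T,\RR^N)$ there is exactly one absolutely continuous function $x=K(g)$ with $x(0)=x_0$ and $-x'\in A(x)+g$ a.e.
\end{theorem}

If $x,y$ are absolutely continuous, $-x'\in A(x)+g$ and $-y'\in A(y)+h$, then monotonicity gives
\begin{equation}\label{mono}
\frac12\frac{d}{dt}|x-y|^2\leq(h-g,\,x-y)\quad\text{a.e.}
\end{equation}
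Integrating the derivative of $(\varepsilon+|x-y|^2)^{1/2}$ and letting $\varepsilon\to0$, we get
\begin{equation}\label{contr}
|x(t)-y(t)|\leq|x(s)-y(s)|+\int_s^t|g-h|\,d\tau\qquad(s\leq t).
\end{equation}
In particular, if $z^*\in A(z)$, we may take $y\equiv z$ and $h\equiv-z^*$.

The second quoted result is a form of the measurable maximum theorem.

\begin{theorem}[{\cite[Corollary 18.8 and Theorem 18.19]{AB}}]\label{sel}
Let $Z$ be a compact metric space and let $\varphi,\psi:T\times Z\to\RR$ be Carath\'eodory. Suppose that $Z(t)=\{z:\psi(t,z)=0\}$ is nonempty for a.a.\ $t$. Then there is a measurable $z:T\to Z$ such that, for a.a.\ $t$, the point $z(t)$ belongs to $Z(t)$ and minimizes $\varphi(t,\cdot)$ on it.
\end{theorem}

Let $B=\{v\in\RR^d:|v|\leq M\}$. With the narrow topology, the set $\Prob(B)$ of Borel probability measures on $B$ is compact and metrizable. We write $\bar\mu=\int_Bv\,\mu(dv)$ for the barycentre of $\mu\in\Prob(B)$. Let $\UU$ be the set of measurable maps $T\to B$, and $\YY$ the set of measurable maps $T\to\Prob(B)$, called \emph{Young measures}. Maps that agree a.e.\ are identified. Each $u\in\UU$ gives $\delta_u\in\YY$, $t\mapsto\delta_{u(t)}$, and each $\lambda\in\YY$ gives $\bar\lambda\in\UU$, $t\mapsto\overline{\lambda(t)}$.

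The \emph{Young narrow topology} of $\YY$ is generated by the functionals
\[
I_\varphi(\lambda)=\int_0^b\int_B\varphi(t,v)\,\lambda(t)(dv)\,dt,
\]
where $\varphi$ is Carath\'eodory and $\max_{v\in B}|\varphi(\cdot,v)|$ is integrable. In other words, $\varphi\in L^1(T,C(B))$. The next facts are standard; we include the proofs.

\begin{prop}\label{young}
\begin{itemize}
\item[(a)] $\YY$ is compact and metrizable.
\item[(b)] The set $\{\delta_u:u\in\UU\}$ is dense in $\YY$.
\item[(c)] If $u_n,v_n\in\UU$, $\delta_{u_n}\to\lambda$ and $\|u_n-v_n\|_1\to0$, then $\delta_{v_n}\to\lambda$.
\item[(d)] If $\lambda_n\to\lambda$, then $\bar\lambda_n\to\bar\lambda$ weakly$^*$ in $L^\infty(T,\RR^d)$.
\end{itemize}
\end{prop}

\begin{proof}
By disintegration, $\YY$ is the set of nonnegative Borel measures on $T\times B$ whose first marginal is Lebesgue measure. This set is weak$^*$ compact and metrizable in $C(T\times B)^*$. Lipschitz functions on $T\times B$ are dense in $L^1(T,C(B))$, and $|I_\varphi-I_\psi|\leq\|\varphi-\psi\|_{L^1(T,C(B))}$ on $\YY$. So the topology of $\YY$ is the weak$^*$ topology, and Lipschitz test functions suffice. This gives (a) and (c). For (d), test with $\varphi(t,v)=(h(t),v)$, where $h\in L^1(T,\RR^d)$.

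For (b), fix $\lambda$. Partition $T$ into finitely many intervals $T_i$, and $B$ into finitely many nonempty Borel sets $B_j$, all of diameter at most $1/n$. Cut each $T_i$ into intervals of lengths $\int_{T_i}\lambda(t)(B_j)\,dt$, and on the $j$th of these let $u_n$ be a constant from $B_j$. Then $\delta_{u_n}$ and $\lambda$ give the same mass to every cell $T_i\times B_j$. Hence $|I_\varphi(\delta_{u_n})-I_\varphi(\lambda)|\leq2b\operatorname{Lip}(\varphi)/n$ for Lipschitz $\varphi$.
\end{proof}

The data of \eqref{P} are subject to the following hypotheses.

\smallskip
$H(A)$: $A$ is maximal monotone in $\RR^N$ and $0\in A(0)$.

\smallskip
$H(f)$: $f:T\times\RR^N\to\mathcal L(\RR^d,\RR^N)$ satisfies
\begin{itemize}
\item[(i)] $f(\cdot,x)$ is measurable for each $x$;
\item[(ii)] for each $r>0$ there is $l_r\in L^1(T)$ with $\|f(t,x)-f(t,y)\|\leq l_r(t)|x-y|$ whenever $|x|,|y|\leq r$;
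\item[(iii)] $\|f(t,x)\|\leq a(t)(1+|x|)$ for some $a\in L^1(T)$.
\end{itemize}

\smallskip
$H(U)$: the sets $U(t,x)\subseteq\RR^d$ are nonempty and compact, and
\begin{itemize}
\item[(i)] $\dist(v,U(\cdot,x))$ is measurable for each $(x,v)$;
\item[(ii)] the Hausdorff distance between $U(t,x)$ and $U(t,y)$ is at most $k|x-y|$, for a constant $k$;
\item[(iii)] $U(t,x)\subseteq B$, for a fixed radius $M$.
\end{itemize}

\smallskip
$H(L)$: $L:T\times(\RR^N\times\RR^d)\to\RR$ is Carath\'eodory, and for each $r>0$ there is $a_r\in L^1(T)$ with $|L(t,x,u)|\leq a_r(t)$ whenever $|x|,|u|\leq r$.

\smallskip
$H_0$: $x_0\in\overline{D(A)}$.

\begin{remark}
In \cite{PRR}, the bounds in $H(U)$ are functions in $L^\infty(T)$; our $k$ and $M$ are their norms. The conditions are imposed there for a.a.\ $t$. After redefining $f=0$, $U=\{0\}$, $L=0$ on a null set of times, we may take them to hold for all $t$.
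\end{remark}

These five hypotheses are in force from now on. States are always absolutely continuous, and $P$ denotes the set of pairs $(x,u)$ that satisfy the constraints in \eqref{P}.

\section{Relaxation by Young measures}

Let $\hat P_c$ be the set of pairs $(x,\lambda)$, with $\lambda\in\YY$, such that $x(0)=x_0$ and
\[
-x'(t)\in A(x(t))+\int_Bf(t,x(t))v\,\lambda(t)(dv),\qquad\lambda(t)\bigl(U(t,x(t))\bigr)=1\quad\text{a.e.}
\]
The relaxed problem is
\begin{equation}\label{PY}
\hat J_r(x,\lambda)=\int_0^b\int_BL(t,x(t),v)\,\lambda(t)(dv)\,dt\to\inf=\hat m_r,\qquad(x,\lambda)\in\hat P_c.
\end{equation}
It contains \eqref{P} through the map $(x,u)\mapsto(x,\delta_u)$, which preserves the cost.

We first study the dynamics without the constraint $U$. Put
\[
R=(1+|x_0|)e^{M\|a\|_1},\qquad l=l_R,\qquad\alpha=1+Re^{M\|l\|_1}a\in L^1(T).
\]

\begin{prop}\label{state}
For each $u\in\UU$ the problem
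\begin{equation}\label{cauchy}
-x'\in A(x)+f(t,x)u\ \text{ a.e.},\qquad x(0)=x_0,
\end{equation}
has a unique solution $x_u$, and $1+|x_u|\leq R$. Moreover:
\begin{itemize}
\item[(a)] $|x_u(t)-x_v(t)|\leq\int_0^t\alpha|u-v|\,ds$ for all $u,v\in\UU$ and $t\in T$;
\item[(b)] if $u_n,u\in\UU$ and $u_n\to u$ weakly$^*$ in $L^\infty$, then $x_{u_n}\to x_u$ uniformly.
\end{itemize}
\end{prop}

\begin{proof}
Let $\pi$ be the projection onto the ball $\{|x|\leq R\}$. By \eqref{contr}, the map $y\mapsto K(f(\cdot,\pi y)u)$ is a $\frac12$-contraction of $C(T,\RR^N)$ in the norm $\max_t\exp(-2M\int_0^tl)\,|y(t)|$. If $x$ is its fixed point, or any solution of \eqref{cauchy}, then \eqref{contr} with $y\equiv0$ gives
\[
|x(t)|\leq|x_0|+M\int_0^ta(1+|x|)\,ds.
\]
So $1+|x|\leq R$ by Gronwall's inequality, and $\pi x=x$. The fixed point is therefore the unique solution of \eqref{cauchy}.

(a) By \eqref{contr}, $|x_u(t)-x_v(t)|\leq\int_0^t\bigl(Ml|x_u-x_v|+Ra|u-v|\bigr)ds$. Apply Gronwall's inequality.

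(b) Given $\varepsilon>0$, choose a finite $\varepsilon$-net $\{z_j\}$ in $D(A)\cap\{|z|\leq R\}$, and choose $z_j^*\in A(z_j)$. For every $v\in\UU$, each value $x_v(s)$ lies in the closure of this set, hence within $\varepsilon$ of some $z_j$. Using \eqref{contr} with $y\equiv z_j$, we get
\[
|x_v(t)-x_v(s)|\leq2\varepsilon+\int_s^t\bigl(MRa+\max_j|z_j^*|\bigr)d\tau\qquad(s\leq t).
\]
Thus the states are equicontinuous. Write $x_n=x_{u_n}$ and $x=x_u$. By the Arzel\`a--Ascoli theorem, it suffices to show that the uniform limit $y$ of any convergent subsequence of $(x_n)$ equals $x$. By \eqref{mono},
\[
\frac12|x_n(t)-x(t)|^2\leq M\int_0^tl|x_n-x|^2ds+\int_0^t\bigl(u-u_n,\ f(s,x)^*(x_n-x)\bigr)ds.
\]
Along the subsequence the last integral tends to $0$, because $f(\cdot,x)^*(x_n-x)$ converges in $L^1$ while $u-u_n$ is bounded and weakly$^*$ null. Hence $|y(t)-x(t)|^2\leq2M\int_0^tl|y-x|^2ds$, and $y=x$.
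\end{proof}

The dynamics are linear in the control, so the state generated by $\lambda\in\YY$ is $x_\lambda:=x_{\bar\lambda}$. By Propositions \ref{young}(d) and \ref{state}(b), the map $\lambda\mapsto x_\lambda$ is continuous from $\YY$ to $C(T,\RR^N)$.

\begin{prop}\label{cont}
Let $\varphi:T\times(\RR^N\times B)\to\RR$ be Carath\'eodory, with $|\varphi(t,x,v)|\leq c(t)$ for $|x|\leq R$, where $c\in L^1(T)$. Then
\[
\Phi(\lambda)=\int_0^b\int_B\varphi(t,x_\lambda(t),v)\,\lambda(t)(dv)\,dt
\]
is continuous on $\YY$.
\end{prop}

\begin{proof}
Let $\lambda_n\to\lambda$ and put $\psi(t,v)=\varphi(t,x_\lambda(t),v)$. Then $I_\psi(\lambda_n)\to I_\psi(\lambda)=\Phi(\lambda)$, and
\[
|\Phi(\lambda_n)-I_\psi(\lambda_n)|\leq\int_0^b\max_{v\in B}\bigl|\varphi(t,x_{\lambda_n}(t),v)-\varphi(t,x_\lambda(t),v)\bigr|\,dt\to0
\]
by uniform continuity of $\varphi(t,\cdot,\cdot)$ on compact sets and dominated convergence.
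\end{proof}

Now we bring back the constraint. Define
\[
\rho(t)=\alpha(t)\exp\Bigl(-2k\int_0^t\alpha\,ds\Bigr),\qquad\|u\|_\rho=\int_0^b\rho|u|\,dt.
\]
The weight $\rho$ is integrable and bounded below by a positive constant. So $\UU$ is complete for $\|\cdot\|_\rho$, and this norm dominates a positive multiple of $\|\cdot\|_1$. The \emph{defect} of $\lambda\in\YY$ is
\[
\Delta(\lambda)=\int_0^b\rho(t)\int_B\dist\bigl(v,U(t,x_\lambda(t))\bigr)\,\lambda(t)(dv)\,dt,
\]
and we abbreviate $\Delta(\delta_u)$ to $\Delta(u)$. The integrand $\rho(t)\dist(v,U(t,x))$ is Carath\'eodory and at most $2M\rho(t)$, so $\Delta$ is continuous by Proposition \ref{cont}. Since the sets $U(t,x)$ are closed,
\begin{equation}\label{zero}
\hat P_c=\{(x_\lambda,\lambda):\lambda\in\YY,\ \Delta(\lambda)=0\},\qquad P=\{(x_u,u):u\in\UU,\ \Delta(u)=0\}.
\end{equation}

\begin{prop}\label{error}
For every $u\in\UU$ there is $v\in\UU$ with $\Delta(v)=0$ and $\|v-u\|_\rho\leq2\Delta(u)$. In particular, $P\neq\emptyset$.
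\end{prop}

\begin{proof}
Apply Theorem \ref{sel} with $Z=B$, $\psi(t,z)=\dist(z,U(t,x_u(t)))$ and $\varphi(t,z)=|z-u(t)|$. We obtain $u_1\in\UU$ such that $u_1(t)$ is a point of $U(t,x_u(t))$ nearest to $u(t)$. Thus $\|u_1-u\|_\rho=\Delta(u)$. By $H(U)$(ii) and Proposition \ref{state}(a),
\[
\dist\bigl(u_1(t),U(t,x_{u_1}(t))\bigr)\leq k|x_{u_1}(t)-x_u(t)|\leq k\int_0^t\alpha|u_1-u|\,ds.
\]
The weight satisfies $\alpha(s)\int_s^bk\rho\,dt\leq\frac12\rho(s)$. So Fubini's theorem gives
\[
\Delta(u_1)\leq\int_0^b\alpha(s)|u_1(s)-u(s)|\int_s^bk\rho(t)\,dt\,ds\leq\frac12\|u_1-u\|_\rho=\frac12\Delta(u).
\]
Repeating the step, we get $u=u_0,u_1,u_2,\dots$ in $\UU$ with
\[
\|u_{j+1}-u_j\|_\rho=\Delta(u_j)\leq2^{-j}\Delta(u).
\]
This sequence has a limit $v\in\UU$, and $\|v-u\|_\rho\leq2\Delta(u)$. By Proposition \ref{young}(c), $\delta_{u_j}\to\delta_v$, so $\Delta(v)=\lim\Delta(u_j)=0$.
\end{proof}

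The admissibility of \eqref{PY} now follows.

\begin{theorem}\label{thY}
Assume $H(A)$, $H(f)$, $H(U)$, $H(L)$ and $H_0$. Then:
\begin{itemize}
\item[(a)] for every $(x,\lambda)\in\hat P_c$ there are $(x_n,u_n)\in P$ such that
\[
x_n\to x\ \text{in } C(T,\RR^N),\qquad\delta_{u_n}\to\lambda\ \text{in }\YY,\qquad J(x_n,u_n)\to\hat J_r(x,\lambda);
\]
\item[(b)] problem \eqref{PY} has a solution, and $\hat m_r=m$;
\item[(c)] if $(x,\lambda)$ solves \eqref{PY}, the sequence in {\rm(a)} can be chosen with $J(x_n,u_n)\downarrow m$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{cont}, the cost $\lambda\mapsto\hat J_r(x_\lambda,\lambda)$ is continuous on $\YY$.

(a) Choose any $v_n\in\UU$ with $\delta_{v_n}\to\lambda$, as in Proposition \ref{young}(b). Then $\Delta(v_n)\to\Delta(\lambda)=0$. Proposition \ref{error} gives $u_n\in\UU$ with $\Delta(u_n)=0$ and $\|u_n-v_n\|_1\to0$. So $(x_{u_n},u_n)\in P$, and $\delta_{u_n}\to\lambda$ by Proposition \ref{young}(c). The states and the costs converge by continuity.

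(b) The set $\{\Delta=0\}$ is nonempty and compact, so by \eqref{zero} the infimum in \eqref{PY} is attained. We have $\hat m_r\leq m$ because \eqref{PY} contains \eqref{P}, and $m\leq\hat m_r$ by (a).

(c) The numbers $J(x_n,u_n)$ are at least $m$ and tend to $m$, so they have a nonincreasing subsequence.
\end{proof}

\section{Relaxation by convexification}

Let $P_c$ be the set of pairs $(x,u)$ that satisfy the constraints in \eqref{P} with $\conv U$ in place of $U$. Clearly $P\subseteq P_c$. Put $\hat L(t,x,u)=L(t,x,u)$ if $u\in U(t,x)$, and $\hat L(t,x,u)=+\infty$ otherwise. Let $\hat L^{**}(t,x,\cdot)$ be the second convex conjugate of $\hat L(t,x,\cdot)$, that is, the supremum of its affine minorants. The convexified problem is
\begin{equation}\label{PC}
J_r(x,u)=\int_0^b\hat L^{**}(t,x(t),u(t))\,dt\to\inf=m_r,\qquad(x,u)\in P_c.
\end{equation}
We reduce it to \eqref{PY} by the classical barycentric formula for a convex envelope, which is \eqref{env} below.

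\begin{prop}\label{lift}
\begin{itemize}
\item[(a)] For every $(x,u)\in P_c$ there is $\lambda$ with $(x,\lambda)\in\hat P_c$, $\bar\lambda=u$ and
\[
\hat L^{**}(t,x(t),u(t))=\int_BL(t,x(t),v)\,\lambda(t)(dv)\quad\text{a.e.}
\]
In particular, the left side is integrable and $J_r(x,u)=\hat J_r(x,\lambda)$.
\item[(b)] If $(x,\lambda)\in\hat P_c$, then $(x,\bar\lambda)\in P_c$ and $J_r(x,\bar\lambda)\leq\hat J_r(x,\lambda)$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $(t,x)\in T\times\RR^N$ and let $E=\{\mu\in\Prob(B):\mu(U(t,x))=1\}$. The barycentres of the measures in $E$ form the compact set $\conv U(t,x)$. We claim that, with $\min\emptyset=+\infty$,
\begin{equation}\label{env}
\hat L^{**}(t,x,u)=\min\Bigl\{\int_BL(t,x,v)\,\mu(dv):\mu\in E,\ \bar\mu=u\Bigr\}.
\end{equation}
The set $E$ is compact and convex, and $\mu\mapsto(\bar\mu,\int_BL(t,x,v)\,\mu(dv))$ is affine and continuous. So the minimum is attained, and it defines a proper convex function $g(u)$ with compact sublevel sets. Thus $g$ is the supremum of its affine minorants. Dirac measures give $g\leq\hat L(t,x,\cdot)$, and integration shows that every affine minorant of $\hat L(t,x,\cdot)$ is a minorant of $g$. The two functions therefore have the same affine minorants, which proves \eqref{env}.

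For (a), apply Theorem \ref{sel} with $Z=\Prob(B)$ and
\[
\psi(t,\mu)=|\bar\mu-u(t)|+\int_B\dist\bigl(v,U(t,x(t))\bigr)\,\mu(dv),\qquad\varphi(t,\mu)=\int_BL(t,x(t),v)\,\mu(dv).
\]
The zeros of $\psi(t,\cdot)$ are exactly the measures competing in \eqref{env} at $(t,x(t),u(t))$. They exist for a.a.\ $t$ because $u(t)\in\conv U(t,x(t))$. The measurable minimizer $\lambda$ has $\bar\lambda=u$, so it generates the state $x$, and (a) follows.

For (b), the control $\bar\lambda$ generates $x$ and satisfies $\bar\lambda(t)\in\conv U(t,x(t))$ a.e. To compare the costs, take $\mu=\lambda(t)$ in \eqref{env} and integrate.
\end{proof}

\begin{theorem}\label{thC}
Assume $H(A)$, $H(f)$, $H(U)$, $H(L)$ and $H_0$. Then:
\begin{itemize}
\item[(a)] problem \eqref{PC} has a solution, and $m_r=\hat m_r=m$;
\item[(b)] for every $(x,u)\in P_c$ there are $(x_n,u_n)\in P$ such that $x_n\to x$ in $C(T,\RR^N)$, $u_n\to u$ weakly in $L^1(T,\RR^d)$, and
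\[
\|u_n-u\|_w\to0,\qquad\bigl\|L(\cdot,x_n,u_n)-\hat L^{**}(\cdot,x,u)\bigr\|_w\to0;
\]
\item[(c)] if $(x,u)$ solves \eqref{PC}, the sequence in {\rm(b)} can be chosen with $J(x_n,u_n)\downarrow m_r$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Proposition \ref{lift}(a) gives $m_r\geq\hat m_r$. Let $(x,\lambda)$ solve \eqref{PY}. By Proposition \ref{lift}(b), $m_r\leq J_r(x,\bar\lambda)\leq\hat m_r$. So $(x,\bar\lambda)$ solves \eqref{PC}, and $m_r=\hat m_r=m$ by Theorem \ref{thY}(b).

(b) Take $\lambda$ from Proposition \ref{lift}(a), and then $(x_n,u_n)$ from Theorem \ref{thY}(a). By Proposition \ref{young}(d), $u_n\to u$ weakly$^*$ in $L^\infty$, hence weakly in $L^1$. This convergence, and Proposition \ref{cont} applied to $L$ times the indicator function of $[0,t]$, give for each $t\in T$
\[
\int_0^tu_n\,ds\to\int_0^tu\,ds,\qquad\int_0^tL(s,x_n,u_n)\,ds\to\int_0^t\hat L^{**}(s,x,u)\,ds.
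\]
The integrands are dominated by $M$ and by $a_{R+M}$, respectively. So the primitives are equicontinuous and converge uniformly in $t$, which is convergence in the weak norm.

(c) If $(x,u)$ is optimal, then $\hat J_r(x,\lambda)=J_r(x,u)=\hat m_r$, and Theorem \ref{thY}(c) applies.
\end{proof}

Theorems \ref{thY} and \ref{thC} together contain Theorems 3.8 and 4.1 of \cite{PRR}, as well as the density statement \cite[Proposition 3.7]{PRR}.

\end{document}
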